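# The unit-information restriction and BIC in sequentially designed experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricted type II maximum likelihood priors require the prior covariance of the regression coefficients to be at least $\sigma^2n(X'X)^{-1}$, and their answers are close to those of BIC. For designs fixed in advance, any power $n^\kappa$ with $\kappa>0$ would give consistent model selection. We find which powers suffice when covariates may depend on past responses. We assume a fixed number of bounded predictors, a smallest eigenvalue of $X'X$ that grows faster than $\log n$, and i.i.d. errors with four moments. Suppose $q$ inactive predictors are added to a true model with $k$ coefficients. For a regular error density and almost every value of the coefficients, the likelihood ratio statistic is at most $\{q-1+k(1-e)+o(1)\}\log n$, where $e$ is the asymptotic efficiency of the sample mean. The constant is sharp. Under normal errors, it follows that $\kappa=1$ is the smallest exponent giving consistency almost everywhere in all dimensions. Under any other error law, once $k(1-e)>1$, there is a design for which the BIC probability of the true model tends to zero at every value of the coefficients. We also give sharp bounds on the Hausdorff dimension of the exceptional coefficients, and a stronger restriction that is consistent everywhere.

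## 1 Introduction

In this article, we determine how vague a prior on regression coefficients has to be for model selection to remain consistent in a sequential experiment. Our starting point is the restricted type II maximum likelihood (type II ML) prior of Peña and Berger (2020). The coefficients receive a $N(0,\sigma^2W)$ prior, and $W$ maximizes the marginal likelihood subject to
$$W\succeq g\,(X'X)^{-1},\qquad g=n .$$
Those authors obtain the Bayes factors in closed form and find them close to the Bayesian Information Criterion (BIC; Schwarz, 1978). They stress that some restriction is needed for consistency, and that it has to be chosen with care.

The value $g=n$ comes from the unit-information argument of Kass and Wasserman (1995). Consistency does not single it out when the design is fixed in advance. The likelihood ratio statistic for an overfitted model is then bounded in probability, so $g=n^\kappa$ works for every $\kappa>0$. Our motivation was to see what happens when covariates are chosen after looking at earlier responses, as in dose finding, pricing, and adaptive control. In such experiments every conventional prior depends on the responses through $X'X$, so the martingale arguments that protect fixed priors do not apply directly. De Heide and Grünwald (2021) raise a related concern about optional stopping.

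We consider bounded designs that satisfy the condition of Lai and Wei (1982) for strong consistency of least squares. There are three main findings.

1. With normal errors, $g=n$ is the threshold among powers of $n$. If $\kappa\ge1$, selection is consistent for almost every value of the coefficients. If $\kappa<1$ and there are more than $1/(1-\kappa)$ inactive predictors, some design makes it fail for every value.
2. This guarantee is special to the normal law. Let $e$ be the efficiency of the sample mean and $k$ the number of coefficients in the true model. If $k(1-e)>1$, one sequentially chosen covariate can make BIC, the type II ML prior, the unit-information $g$-prior, and the Zellner–Siow prior fail for every value of the coefficients. If $k(1-e)<1$ and the error density is regular, they are consistent almost everywhere.
3. Consistency at every value of the coefficients needs a penalty that is quadratic in the dimension, even with normal errors. It can be obtained by strengthening the restriction.

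The closest earlier work is on stochastic regression. Lai and Wei (1982) show that the likelihood ratio statistic is $O(\log n)$, and the results of Wei (1987) bound the constant by the dimension of the larger model. Pötscher (1989) and Wei (1992) give sufficient conditions for consistency of selection criteria. Khamaru et al. (2021) and Lattimore (2023) show that estimation errors can be inflated by a factor of order dimension times $\log n$. These results do not supply the sharp constant, which is what decides the behavior of BIC. For estimation with normal errors, the gap between "almost every" and "every" parameter appears in Sternby (1977) and Nassiri-Toussi and Ren (1994). For consistency of Bayes factors in fixed designs, see Liang et al. (2008) and Moreno et al. (2025).

Our upper bounds combine the recursive least squares identity used by Lai and Wei (1982) and Wei (1987) with a coding argument in the style of Rissanen (1986). Our designs build on Example 1 of Lai and Wei (1982). That example feeds past errors into the covariate, so it uses the true parameter, which our designs do not.

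Section 2 contains the general results. Sections 3 and 4 apply them to normal and non-normal errors, and Section 5 concludes. Proofs are in the supplementary material that follows.

## 2 Type II ML priors in sequential linear models

### 2.1 Designs, errors, and Bayes factors

We observe
$$y_t=x_t'\theta+\epsilon_t,\qquad x_t\in\mathbb R^{p_0+p},\quad t=1,2,\dots$$
A *design* specifies $x_t$ as a measurable function of $y_1,\dots,y_{t-1}$ and of a random seed independent of the errors. The same rule is used whatever $\theta$ is.

The first $p_0$ predictors belong to all models, and model $\mathcal M_i$ adds $p_i$ of the other $p$. The $2^p$ models have fixed positive prior probabilities. The true model $\mathcal M_*$ has $k=p_0+p_*$ coefficients, which we collect in $\beta\in\mathbb R^k$. It omits $r=p-p_*$ inactive predictors.

Let $V_n=\sum_{t\le n}x_tx_t'$. For $0\le\gamma<1$, let $\mathcal D_\gamma$ be the class of designs for which $\|x_t\|$ is bounded by a constant and, for every $\beta$,
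$$\frac{\lambda_{\min}(V_n)}{n^\gamma\log n}\to\infty\quad\text{almost surely (a.s.).}$$
The main case is $\mathcal D_0$, which is the Lai–Wei condition for bounded covariates. Positive $\gamma$ describes designs with more exploration.

Throughout, the errors are i.i.d. with mean zero, variance $\sigma^2>0$, and finite fourth moment. Let $\mathcal I=\int (f')^2/f$ be their Fisher information for location, with $\mathcal I=\infty$ if there is no absolutely continuous density $f$. Define
$$e=\frac1{\sigma^2\mathcal I}\in[0,1].$$
We have $e=1$ only for normal errors. We call the errors *regular* if $\mathcal I<\infty$, $f$ is positive and continuous, and $\ell(\epsilon,h)=\log\{f(\epsilon-h)/f(\epsilon)\}$ satisfies
$$\mathbb E\,\ell(\epsilon,h)=-\tfrac12\mathcal Ih^2+o(h^2),\qquad \mathbb E\,\ell(\epsilon,h)^2=O(h^2)\qquad(h\to0).\tag{1}$$
Normal, logistic, and Laplace errors are regular, as are Student errors with more than four degrees of freedom.

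Bayes factors are always computed from the normal linear model at the realized design, with prior $1/\sigma^2$ on the common parameters. Let $X_i$ hold the model-specific predictors, orthogonalized against the common ones. Let $\mathsf{SSE}_i$ be the residual sum of squares and $R_i^2=1-\mathsf{SSE}_i/\mathsf{SSE}_0$. The restriction $W\succeq g(X_i'X_i)^{-1}$ gives
$$\mathsf{BF}_{i0}=(1+g)^{-(p_i-1)/2}\max_{u\ge1+g}u^{-1/2}\left(1-R_i^2+R_i^2/u\right)^{-(n-p_0)/2}.\tag{2}$$
For $g=n$, this is the Bayes factor of Peña and Berger (2020). Fixing $u=1+g$ gives the $g$-prior. Write $\Lambda_{ji}=n\log(\mathsf{SSE}_i/\mathsf{SSE}_j)$ for the likelihood ratio statistic.

**Proposition 1.** *Let the design be in $\mathcal D_0$ and let $g=n^\kappa$ with $\kappa>0$. For the type II ML prior and the $g$-prior, a.s. for every pair of models,*
$$2\log\mathsf{BF}_{ji}=\{1+o(1)\}\Lambda_{ji}-\kappa(p_j-p_i)\log n+O(1).\tag{3}$$
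*The same holds with $\kappa=1$ for BIC and for the prior of Zellner and Siow (1980).*

We refer to any of these as a *procedure with exponent $\kappa$*.

### 2.2 Growth of the likelihood ratio statistic

Let $\mathcal M_j$ add $q\ge1$ inactive predictors to $\mathcal M_*$, and write $\Lambda_n=\Lambda_{j*}$. We begin with an informal example that shows where the constants come from.

**Example 1** (An intercept and one covariate). Suppose $y_t=\beta+\epsilon_t$, and consider adding a covariate $x_t=\bar x_{t-1}+u_t$, where $u_t$ depends on the past. The residual sum of squares drops by
$$\frac{\{\sum_t(1-1/t)\,u_t\,(y_t-\bar y_{t-1})\}^2}{\sum_t(1-1/t)\,u_t^2}.$$
The covariate looks useful if $u_t$ predicts the error of the running mean. If $\beta$ is known to the designer, $u_t=\beta-\bar y_{t-1}$ gives a drop of about $\sum_t\sigma^2/t\approx\sigma^2\log n$. This is the example of Lai and Wei (1982).

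If $\beta$ is unknown, it can be replaced with an efficient estimate. Then $u_t$ has variance about $(1-e)\sigma^2/t$, and the drop is about $(1-e)\sigma^2\log n$. This term vanishes only for normal errors, in line with the characterization of the normal law by Kagan, Linnik, and Rao (1965).

In a larger model, one covariate can exploit all the other coefficients at once. Each of the other $q-1$ inactive coefficients is known to be zero and contributes $\log n$ to $\Lambda_n$. Each of the $k$ unknown coefficients contributes $(1-e)\log n$.

The next two theorems show that this count is exact. They also describe how much more is possible on thin sets of coefficients. For $k\gamma\le s\le k$, put
$$A_q(s)=(1-\gamma)(k+q-1)-e\,(s-k\gamma).$$
In particular, $A_q(k)=(1-\gamma)\{q-1+k(1-e)\}$. Let $\mathcal H^s$ denote $s$-dimensional Hausdorff measure on $\mathbb R^k$, so that $\mathcal H^k$-null means Lebesgue-null.

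**Theorem 1.** *Let the design be in $\mathcal D_\gamma$.*

*(a) For every $\beta$, $\ \limsup_n\Lambda_n/\log n\le(1-\gamma)(k+q-1)$ a.s.*

*(b) If the errors are regular and $k\gamma\le s\le k$, then for every $\beta$ outside an $\mathcal H^s$-null set,*
$$\limsup_n\Lambda_n/\log n\le A_q(s)\quad\text{a.s.}$$

One sequential covariate, added to any ordinary design, comes arbitrarily close to these bounds.

**Theorem 2.** *Let $z_t\in\mathbb R^{k+q-1}$ be any bounded deterministic sequence such that $n^{-1}\sum_{t\le n}z_tz_t'$ has a positive definite limit. Take its first $k$ coordinates as the predictors of $\mathcal M_*$. In each case below, one can add a bounded sequential covariate so that the resulting design is in $\mathcal D_\gamma$ and has the stated property.*

*(a) If $\gamma=0$ and $0<a<q-1+k(1-e)$, then $\liminf_n\Lambda_n/\log n>a$ a.s. for every $\beta$.*

*(b) If $k\gamma\le s\le k$ and $0<a<A_q(s)$, there are deterministic times $N_j\to\infty$ and a set $B\subset\mathbb R^k$ such that $\liminf_j\Lambda_{N_j}/\log N_j>a$ a.s. for every $\beta\in B$. The set $B$ contains $\mathbb Q^k$, is invariant under integer translations, and has Hausdorff dimension at least $s$. If $s=k$, then $B=\mathbb R^k$.*

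Theorem 2 does not need regularity. Its designs may depend on the error law, but not on $\beta$. They meet the eigenvalue condition for every sequence of responses.

### 2.3 Model uncertainty and selection

From now on, the model-specific coordinates of $\beta$ are nonzero. A procedure is *consistent at $\beta$* if $\mathbb P(\mathcal M_*\mid Y)\to1$ a.s. For $r\ge1$, define
$$\Delta(s)=\max_{1\le q\le r}\{A_q(s)-\kappa q\}.$$

**Proposition 2.** *Consider a procedure with exponent $\kappa$, and let $r\ge1$ and $k\gamma\le s\le k$.*

*(a) If $\Delta(k\gamma)<0$, it is consistent at every $\beta$, for every design in $\mathcal D_\gamma$.*

*(b) If the errors are regular and $\Delta(s)<0$, then for every design in $\mathcal D_\gamma$ it is consistent outside an $\mathcal H^s$-null set.*

*(c) If $\Delta(s)>0$, there is a design in $\mathcal D_\gamma$ for which $\mathbb P(\mathcal M_*\mid Y)\to0$ a.s. along a deterministic subsequence. This happens at all rational $\beta$, on a set of dimension at least $s$, and at every $\beta$ if $s=k$.*

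*(d) If $\gamma=0$ and $\Delta(k)>0$, there is a design in $\mathcal D_0$ for which $\mathbb P(\mathcal M_*\mid Y)\to0$ a.s. along the whole sequence, at every $\beta$.*

In (c) and (d), consistency in probability fails too.

## 3 Normal errors

When $e=1$, the unknown coefficients contribute nothing to the constant at almost every $\beta$. A design can still produce $(q-1)\log n$ of spurious evidence from $q$ inactive predictors. The penalty $q\log n$ covers this with a margin of $\log n$, however large $q$ is.

**Proposition 3.** *Suppose the errors are normal and $r\ge1$.*

*(a) If $\kappa\ge1$, the procedure is consistent at almost every $\beta$, for every design in $\mathcal D_0$.*

*(b) If $\kappa<1$ and $r>1/(1-\kappa)$, there is a design in $\mathcal D_0$ for which $\mathbb P(\mathcal M_*\mid Y)\to0$ a.s. at every $\beta$.*

*(c) Let $\kappa=1$ and $k\ge1$. For every design in $\mathcal D_0$, the set where consistency fails has Hausdorff dimension at most $k-1$. If $k\ge2$, there are designs in $\mathcal D_0$ for which it contains all rational $\beta$ and has dimension arbitrarily close to $k-1$.*

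Parts (a) and (b) justify the unit-information restriction, and the constant in BIC, without an appeal to the information in a typical observation. Among the bounds $n^\kappa(X'X)^{-1}$, it is the weakest that is consistent almost everywhere for all designs in $\mathcal D_0$ and all dimensions.

## 4 Non-normal errors and a stronger restriction

In fixed designs, the consistency of BIC does not depend on the shape of the error law. In sequential designs it does.

**Proposition 4.** *Let $\kappa\ge1$ and $r\ge1$.*

*(a) If the errors are regular and $(1-\gamma)k(1-e)<\kappa$, the procedure is consistent at almost every $\beta$, for every design in $\mathcal D_\gamma$.*

*(b) If $(1-\gamma)k(1-e)>\kappa$, some design in $\mathcal D_\gamma$ makes it inconsistent at every $\beta$. For $\gamma=0$, the design can be chosen so that $\mathbb P(\mathcal M_*\mid Y)\to0$ a.s.*

Among laws with four moments, the normal is therefore the only one for which a single exponent works in all dimensions. Polynomial exploration, at any rate $\gamma<1$, only raises the dimension at which failure begins. Table 1 gives some thresholds.

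**Table 1.** BIC and the unit-information priors ($\kappa=1$) over $\mathcal D_0$. The count $k$ includes the intercept, if there is one.

| Errors | $e$ | Consistent at almost every $\beta$, for all designs | Fails at every $\beta$, for some design |
|---|---|---|---|
| Normal | $1$ | all $k$ | never |
| Logistic | $9/\pi^2$ | $k\le11$ | $k\ge12$ |
| Student $t_5$ | $4/5$ | $k\le4$ | $k\ge6$ |
| Laplace | $1/2$ | $k\le1$ | $k\ge3$ |
| Uniform | $0$ | $k=0$ | $k\ge2$ |

These failures, and the exceptional sets of Section 3, disappear if the restriction grows with the model.

**Proposition 5.** *Use the type II ML prior with $W\succeq n^{\kappa(p_i)}(X_i'X_i)^{-1}$, where $\kappa(d)\ge1$. Put $c(d)=d\,\kappa(d)$ and $c(0)=0$.*

*(a) If $c(d+1)-c(d)>p_0+d$ for all $0\le d<p$, the procedure is consistent for every true model, every $\beta$, every design in $\mathcal D_0$, and every error law allowed in Section 2.1.*

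*(b) If $c(d+1)-c(d)<p_0+d$ for some $d<p$, then for each such error law, including the normal, some design in $\mathcal D_0$ makes it inconsistent at every rational $\beta$ of a model with $p_*=d$.*

Thus consistency everywhere requires $\kappa(d)\ge p_0+(d-1)/2$, and $\kappa(d)=p_0+(d+1)/2$ achieves it. The Bayes factor keeps its closed form, since the maximum in (2) is at $u=\max\{1+g,(n-p_0-1)R_i^2/(1-R_i^2)\}$.

## 5 Conclusions

In bounded sequential experiments, consistency puts a sharp lower limit on the restriction of a type II ML prior. With normal errors, and disregarding null sets of coefficients, the limit among powers of $n$ is unit information. If all coefficients or all error laws must be covered, the leading term of the penalty for $d$ predictors has to be at least $\tfrac12d^2\log n$.

The designs in Theorem 2 are built to mislead. They show what boundedness and an eigenvalue condition can guarantee, and we do not claim that common allocation rules behave as badly. We have not settled the boundary cases $\Delta(s)=0$, such as BIC with Laplace errors and $k=2$. Unbounded covariates and a growing number of predictors are also outside our results.

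## Supplementary material

### S1 Proof of Theorem 1

Only the $k+q$ predictors of the larger model matter. In this section $x_t$ and $V_n$ refer to them, and $\theta_*=(\beta',0')'$. Passing to a principal submatrix preserves the eigenvalue condition. By rescaling, we assume $\sigma=1$ and $\|x_t\|\le1$. We write $\|v\|_D^2=v'Dv$.

Let $G_n$ be the upper left $k\times k$ block of $V_n$ and $\tilde V_n$ its Schur complement. Put
$$M_n=\sum_{t\le n}x_t\epsilon_t,\qquad Q_n=M_n'V_n^{-1}M_n,\qquad\Gamma_n=\log\det(n^{-\gamma}G_n),$$
with $\Gamma_n=0$ if $k=0$. For large $n$, $0\le\Gamma_n\le k(1-\gamma)\log n$.

The larger model has $\mathsf{SSE}=\sum\epsilon_t^2-Q_n$, and $\mathsf{SSE}\le\mathsf{SSE}_*\le\sum\epsilon_t^2$. So once we know that $Q_n=O(\log n)$, the law of large numbers gives
$$\Lambda_n=\{1+o(1)\}(\mathsf{SSE}_*-\mathsf{SSE})\le\{1+o(1)\}Q_n.\tag{S1}$$

Fix $0<\eta<1/4$. Constants $C$ do not depend on $\eta$, $n$, or the sample path, although the meaning of "large $n$" may. We use the inequality of Dubins and Savage (1965): for a square-integrable martingale $Z_n$ started at zero, with predictable variation $\langle Z\rangle_n$, and for $\alpha,L>0$,
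$$\mathbb P(Z_n\ge\alpha\langle Z\rangle_n+L\text{ for some }n)\le(1+\alpha L)^{-1}.\tag{S2}$$

**Step 1: an identity for ridge forecasts.** For a matrix $D\succeq I$ and a center $b$, let $\theta_n$ minimize
$$\sum_{t\le n}(y_t-x_t'\theta)^2+\|\theta-b\|_D^2,$$
and let $J_n$ be the minimum. Put $h_t=x_t'(\theta_{t-1}-\theta_*)$ and $\omega_t=x_t'(D+V_t)^{-1}x_t$. Both are predictable. The least squares updating formulas give
$$J_n=\sum_{t\le n}(1-\omega_t)(\epsilon_t-h_t)^2,\qquad 1-\omega_t=\frac{\det(D+V_{t-1})}{\det(D+V_t)}.$$
Hence $\sum_{t\le n}\omega_t\le\log\{\det(D+V_n)/\det D\}$.

Suppose that $D\preceq\eta V_n$ and $\|\theta_*-b\|_D^2\le k$. Evaluating the criterion at the least squares estimate gives $J_n\le\sum\epsilon_t^2-(1-2\eta)Q_n+2k$. Therefore
$$(1-2\eta)Q_n+\sum(1-\omega_t)h_t^2\le\sum\omega_t\epsilon_t^2+2\sum(1-\omega_t)h_t\epsilon_t+2k.\tag{S3}$$

**Step 2: choice of the penalty.** Let $L_j=(1+\eta)^j$. Epoch $j$ consists of the $n$ with $L_j<\log n\le L_{j+1}$. Put $\lambda_j=\exp(\gamma L_j)$, so that $n^{\gamma-\eta}\le\lambda_j\le n^\gamma$ in this epoch.

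For epoch $j$ we use the forecasters, all run from time 1, with
$$D_{ji}=\lambda_j\,\mathrm{diag}\{I_k,\ \exp(i\eta L_j)I_q\},\qquad i=0,\dots,\lceil1/\eta\rceil.$$
Their center is $(b_j(\beta)',0')'$, where $b_j(\beta)$ rounds $\beta$ to the lattice $\lambda_j^{-1/2}\mathbb Z^k$. Thus $\|\theta_*-b\|_D^2\le k$.

The number of forecasters per epoch is bounded, and $\sum_j1/L_j<\infty$. By (S2) and the Borel–Cantelli lemma, a.s. for all large $j$, all $i$, and all $n$,
$$\sum_{t\le n}\omega_t(\epsilon_t^2-1)\le\eta\sum_{t\le n}\omega_t+\eta L_j,\qquad
2\sum_{t\le n}(1-\omega_t)h_t\epsilon_t\le\eta\sum_{t\le n}(1-\omega_t)h_t^2+\eta L_j.\tag{S4}$$

For large $n$ in epoch $j$, let $i(n)$ be the largest $i$ with $\lambda_j\exp(i\eta L_j)\le\eta\lambda_{\min}(\tilde V_n)/2$. It exists because $\lambda_{\min}(\tilde V_n)\ge\lambda_{\min}(V_n)$ and $\lambda_j=o\{\lambda_{\min}(V_n)\}$. Write $D=D_{j,i(n)}$.

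We have $V_n\succeq\mathrm{diag}(0,\tilde V_n)$ and $\lambda_jI\preceq\eta V_n/2$, so $D\preceq\eta V_n$. Maximality of $i(n)$, together with $\tilde V_n\preceq nI$ when $i(n)$ is the last index, gives
$$\lambda_{\min}(\tilde V_n)\le(2n^\eta/\eta)\,\lambda_j\exp\{i(n)\eta L_j\}.$$
Each of the other $q-1$ eigenvalues of $\tilde V_n$ is at most $n$. Since $\det V_n=\det G_n\det\tilde V_n$,
$$\log\frac{\det(D+V_n)}{\det D}\le\Gamma_n+(q-1)(1-\gamma)\log n+C\eta\log n.$$
Insert this and (S4) into (S3). Both terms on the left of (S3) are then at most $C\log n$, so the factors $1-O(\eta)$ can be absorbed. For the forecaster $i(n)$ and all large $n$,
$$Q_n+\sum_{t\le n}(1-\omega_t)h_t^2\le\Gamma_n+(q-1)(1-\gamma)\log n+C\eta\log n.\tag{S5}$$
Dropping the sum, using (S1), and letting $\eta\downarrow0$ proves (a).

**Step 3: the likelihood of a forecaster.** Assume now that the errors are regular. We have $\theta_t-\theta_*=(D+V_t)^{-1}\{M_t+D(b-\theta_*)\}$. So every one of our forecasters satisfies
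$$|h_{t+1}|\le\frac{\|M_t\|_{(I+V_t)^{-1}}+\sqrt k}{\{1+\lambda_{\min}(V_t)\}^{1/2}},\qquad\omega_t\le\frac1{1+\lambda_{\min}(V_t)}.$$
These bounds do not involve $(j,i)$, and they tend to zero because $Q_t=O(\log t)$. Hence (S5) remains true with $\sum h_t^2$ in place of $\sum(1-\omega_t)h_t^2$.

By (1), choose $h_0>0$ so that $\mathbb E\,\ell(\epsilon,h)\ge-(\mathcal I+\eta)h^2/2$ and $\mathbb E\,\ell(\epsilon,h)^2\le Ch^2$ for $|h|\le h_0$. Apply (S2) and the Borel–Cantelli lemma, as in (S4), to the conditionally centered terms $-\ell(\epsilon_t,h_t)1\{|h_t|\le h_0\}$.

The terms with $|h_t|>h_0$ occur before a finite random time that does not depend on $(j,i)$. Their total is bounded uniformly in $(j,i)$, because $f$ is positive and continuous. Put $\mathcal L_n=\exp\sum_{t\le n}\ell(\epsilon_t,h_t)$. Using $\sum h_t^2\le C\log n$, we get for the forecaster $i(n)$ and all large $n$
$$2\log\mathcal L_n\ge-\mathcal I\sum_{t\le n}h_t^2-C\eta\log n.\tag{S6}$$

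**Step 4: few coefficients can be forecast well.** The case $s=k\gamma$ of (b) is (a), so let $s>k\gamma$. Fix $a>A_q(s)$. The set of $\beta$ at which $\limsup\Lambda_n/\log n>a$ has positive probability is Borel. Suppose it has positive $\mathcal H^s$ measure. By Frostman's lemma (Mattila, 1995, Theorem 8.8), it carries a compactly supported probability measure $\mu$ that gives mass at most $C\rho^s$ to every ball of radius $\rho$.

Let $\hat\beta_n$ be the least squares estimate under $\mathcal M_*$, and let
$$E_n=\{v:\|v-\hat\beta_n\|_{G_n}\le\log n\}.$$
Since $\|\beta-\hat\beta_n\|_{G_n}^2\le Q_n$, a.s. $\beta\in E_n$ for large $n$. The semiaxes of $E_n$ are at least $n^{-1/2}$ for $n\ge3$. Covering $E_n$ by balls of that radius gives
$$\mu(E_n)\le\bar\mu_n:=C(\log n)^k\,n^{(k-s)/2}(\det G_n)^{-1/2}.$$

Let $\tau=\tau_j$ be the first $n$ in epoch $j$ at which $V_n$ is invertible and $\Lambda_n>a\log n$, with $\tau_j=\infty$ if there is none. This is a stopping time determined by the observations, without reference to $\beta$.

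Fix $i$. For a lattice center $b$, let $\mathbb E_b$ refer to the experiment with the same design rule in which $y_t$ is the ridge forecast $x_t'\theta_{t-1}$ plus a fresh error. For $b=b_j(\beta)$, its density with respect to $\mathbb P_\beta$ up to time $n$ is $\mathcal L_n$. At most $C\lambda_j^{k/2}$ centers arise from the support of $\mu$. Changing measure at $\tau$, summing over these centers, and applying Fubini's theorem, we obtain
$$\int\mathbb P_\beta\big(\tau<\infty,\ \beta\in E_\tau,\ \mathcal L_\tau>j^2\lambda_j^{k/2}\bar\mu_\tau\big)\,\mu(d\beta)
\le\sum_b\mathbb E_b\frac{1\{\tau<\infty\}\,\mu(E_\tau)}{j^2\lambda_j^{k/2}\bar\mu_\tau}\le\frac C{j^2}.$$

This is summable over $j$ and $i$. So for $\mu$-almost every $\beta$, a.s. for all large $j$ with $n=\tau_j<\infty$ and for all $i$,
$$2\log\mathcal L_n\le(k-s)\log n-\Gamma_n+O(\log\log n).$$
Compare this with (S6), recalling that $1/\mathcal I=e$:
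$$\sum_{t\le n}h_t^2\ge e\{\Gamma_n-(k-s)\log n\}-C\eta\log n.$$
Then (S5) gives
$$Q_n\le(1-e)\Gamma_n+\{e(k-s)+(q-1)(1-\gamma)+C\eta\}\log n\le\{A_q(s)+C\eta\}\log n.$$
For small $\eta$ and large $j$, this contradicts (S1) and $\Lambda_n>a\log n$. Hence, for $\mu$-almost every $\beta$, a.s. $\tau_j=\infty$ for all large $j$. That contradicts the choice of $\mu$. Taking a sequence $a\downarrow A_q(s)$ proves (b). ∎

### S2 Proof of Theorem 2

Let $m=k+q-1$. The hypotheses force $m\ge1$. Let $v_t$ be the first $k$ coordinates of $z_t$, and put
$$H_t=\sum_{l\le t}z_lz_l',\qquad G_t=\sum_{l\le t}v_lv_l',\qquad\omega_t=z_t'H_t^{-1}z_t=O(1/t).$$
Fix $t_0\ge16$ such that $H_t$ is invertible and $\omega_t\le1/2$ for $t\ge t_0$. Sums over $t$ start after $t_0$. Let $\hat\theta_t$ and $\hat\beta_t$ be the least squares coefficients of $y$ on $z$ and on $v$. Under $\mathcal M_*$, these do not depend on the covariate that we add.

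**Step 1: a nearly efficient estimator.** For any law, $\mathcal I$ is the supremum of $\{\mathbb E\psi'(\epsilon)\}^2/\mathbb E\psi(\epsilon)^2$ over continuously differentiable $\psi$ of compact support (Huber, 1981, Chapter 4, Theorem 4.2). By mollification, smooth $\psi$ suffice. Given $\eta>0$, rescaling and centering give a smooth $\psi_0$ with bounded derivatives and
$$\mathbb E\psi_0=0,\qquad\mathbb E\psi_0'=1,\qquad\mathbb E\psi_0^2\le\sigma^2(e+\eta).$$
Let $\psi$ minimize the variance among affine combinations of $\psi_0$ and the identity. Then $\mathbb E\psi=0$ and $\mathbb E\psi'=1$, and the first-order condition gives
$$\mathbb E\{\epsilon\psi(\epsilon)\}=\mathbb E\psi(\epsilon)^2=:\sigma^2e_1,\qquad e_1\le e+\eta.$$

Define the one-step estimator
$$\tilde\beta_t=\hat\beta_t+G_t^{-1}\sum_{l\le t}v_l\,\psi(y_l-v_l'\hat\beta_t)$$
and the prediction errors
$$\xi_t=z_t'\hat\theta_{t-1}-v_t'\beta,\qquad\zeta_t=v_t'(\tilde\beta_{t-1}-\beta).$$
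If $k=0$, then $\zeta_t=0$. The difference $d_t=\zeta_t-\xi_t=v_t'\tilde\beta_{t-1}-z_t'\hat\theta_{t-1}$ can be computed before $y_t$ is seen. Put $w_t=y_t-z_t'\hat\theta_{t-1}=\epsilon_t-\xi_t$ and $\rho_t=t^{-1/2}(\log t)^{3/4}$.

**Lemma.** *Almost surely, $\hat\beta_t-\beta$, $\xi_t$, and $\zeta_t$ are $O(\rho_t)$, and $\sum_{t\le n}(1-\omega_t)v_tw_t=O(n\rho_n)$. Moreover,*
$$\sum_{t\le n}(1-\omega_t)d_t^2\ \text{ and }\ \sum_{t\le n}(1-\omega_t)d_tw_t\quad\text{equal}\quad\{\sigma^2(m-ke_1)+o(1)\}\log n,\tag{S7}$$
$$\sum_{t\le n}(1-\omega_t)\xi_t^2\ \text{ and }\ -\sum_{t\le n}(1-\omega_t)\xi_tw_t\quad\text{equal}\quad\{\sigma^2m+o(1)\}\log n.\tag{S8}$$

*Proof.* By Kolmogorov's convergence theorem and Kronecker's lemma, a sum of $t$ independent centered variables with bounded variances is $O(t\rho_t)$ a.s. This gives the bounds for $\hat\beta_t$, $\xi_t$, and $\sum(1-\omega_t)v_tw_t$. Applying it also to $\sum v_lv_l'\{\psi'(\epsilon_l)-1\}$, and expanding $\psi$ to second order, gives
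$$\zeta_t=\bar\zeta_t+O(\rho_t^2),\qquad\bar\zeta_t=v_t'G_{t-1}^{-1}\sum_{l<t}v_l\psi(\epsilon_l)=O(\rho_t).$$
Since $\sum\rho_t^3<\infty$, replacing $\zeta_t$ by $\bar\zeta_t$ changes sums of squares and products of $\xi_t,\zeta_t$ by $O(1)$. Direct calculation gives
$$\mathbb E\xi_t^2=\sigma^2z_t'H_{t-1}^{-1}z_t,\qquad\mathbb E\bar\zeta_t^2=\mathbb E\xi_t\bar\zeta_t=\sigma^2e_1\,v_t'G_{t-1}^{-1}v_t.$$
By the determinant updating formula, these sum to $\sigma^2m\log n+O(1)$ and $\sigma^2e_1k\log n+O(1)$.

Let $F_t$ be any of $\xi_t^2$, $\bar\zeta_t^2$, and $(\xi_t-\bar\zeta_t)^2$. It is a quadratic form, with deterministic coefficients $O(t^{-2})$, in a sum of $t-1$ independent centered vectors with bounded fourth moments. For $l\le t$, the conditional expectation of $F_t$ given $\epsilon_1,\dots,\epsilon_{l-1}$ has standard deviation $O(l/t^2)$, and $F_l$ has standard deviation $O(1/l)$. So $\mathrm{Cov}(F_l,F_t)=O(t^{-2})$, and
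$$\mathrm{Var}\sum_{t\le n}F_t=O(\log n).$$
Chebyshev's inequality and the Borel–Cantelli lemma along $n=\lfloor\exp(j^2)\rfloor$, followed by monotonicity, give $\sum_{t\le n}(F_t-\mathbb EF_t)=o(\log n)$ a.s. The cross products follow by polarization.

The martingale strong law shows that $\sum d_t\epsilon_t$ and $\sum\xi_t\epsilon_t$ are $o(\log n)$. Finally, the factors $1-\omega_t$ change each sum by $O(1)$, since $\sum\rho_t(1+|\epsilon_t|)/t<\infty$ a.s. ∎

**Step 2: the added covariate.** Set $\tilde x_t=0$ for $t\le t_0$. Afterwards set
$$\tilde x_t=z_t'\pi_{t-1}+u_t,$$
where $\pi_t$ is the least squares coefficient of $\tilde x$ on $z$. The predictable input $u_t$ will satisfy $|u_t|\le t^{-\delta_0}$ for some $\delta_0>0$. Since $\pi_t=\pi_{t-1}+H_t^{-1}z_tu_t$, both $\pi_t$ and $\tilde x_t$ are bounded by constants.

Residualize $\tilde x$ and $y$ on $z$ at time $n$. By the updating formula for residual sums of squares and polarization, the squared length of the first residual and its inner product with the second are
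$$U_n=\sum_{t\le n}(1-\omega_t)u_t^2,\qquad S_n=\sum_{t\le n}(1-\omega_t)u_tw_t.$$
The Gram matrix of $(z,\tilde x)$ is congruent to $\mathrm{diag}(H_n,U_n)$ through a matrix that is bounded and has a bounded inverse. Its smallest eigenvalue is therefore at least a constant times $\min(n,U_n)$.

Adding $\tilde x$ to $z$ lowers the residual sum of squares by $S_n^2/U_n$. For a design in $\mathcal D_0$, Section S1 thus gives
$$S_n^2/U_n=O(\log n),\qquad\Lambda_n\ge\{1+o(1)\}\frac{S_n^2}{\sigma^2U_n}.\tag{S9}$$

**Step 3: proof of (a).** Choose $\eta$ so that $\alpha=m-ke_1>a$. Let $c_t=\log\log t$ and $\phi(t)=c_t\log t$. If $U_{t-1}<\phi(t)$, set $u_t=t^{-1/4}$. Otherwise let $u_t$ be $c_td_t$, truncated to $[-t^{-1/4},t^{-1/4}]$.

The increments of $\phi$ are $o(t^{-1/2})$. Counting from the last time the first rule was not used, we get $U_n\ge\phi(n)-O(1)$ for every sequence of responses. So the design is in $\mathcal D_0$.

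By the Lemma, a.s. $|c_td_t|\le t^{-1/4}$ for large $t$, and hence $u_t^2\ge c_t^2d_t^2$ under either rule. For $i=1,2$, the sequence $c_t^i$ increases and $\sum_{t\le n}c_t^i/t\sim c_n^i\log n$. Summation by parts in (S7) gives
$$U_n\ge\{\alpha\sigma^2+o(1)\}c_n^2\log n.$$
So the first rule is used finitely often, and eventually $u_t=c_td_t$. Summation by parts now gives
$$U_n\sim\alpha\sigma^2c_n^2\log n,\qquad S_n\sim\alpha\sigma^2c_n\log n.$$
By (S9), $\liminf\Lambda_n/\log n\ge\alpha>a$.

**Step 4: proof of (b).** Suppose first that $s<k$. By continuity of $A_q$, we may increase $s$ slightly and assume $s>k\gamma$. Choose $\eta$ and
$$\gamma<\gamma_1<\gamma_2<s/k<\gamma_3<1$$
so that
$$\alpha:=(\gamma_3-\gamma_2)(m-ke_1)+(1-\gamma_3)m>a.$$
This is possible because the expression equals $A_q(s)$ at $\gamma_2=\gamma$, $\gamma_3=s/k$, $e_1=e$. Define $\delta>0$ by $1-2\delta=\gamma_1/\gamma_2$.

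Let $K_j$ be a rapidly increasing sequence of factorials, and put
$$N_j=\lfloor K_j^{2k/s}\rfloor,\qquad T_j=\lceil N_j^{\gamma_2}\rceil,\qquad T_j'=\lceil N_j^{\gamma_3}\rceil,\qquad N_0=t_0.$$
We take the growth fast enough that $T_j\ge2N_{j-1}$ and $\log N_{j-1}=o(\log N_j)$. Let $b_j$ round $\hat\beta_{T_j'}$ to the lattice $K_j^{-1}\mathbb Z^k$. Let $u_t$ be the following quantity, truncated to $[-t^{-\delta/2},t^{-\delta/2}]$:
$$\begin{cases}t^{-\delta},&N_{j-1}<t\le T_j,\\ N_j^{\gamma_1/2}\,d_t,&T_j<t\le T_j',\\ N_j^{\gamma_1/2}\,(v_t'b_j-z_t'\hat\theta_{t-1}),&T_j'<t\le N_j.\end{cases}$$

The first phase adds an amount of exact order $T_j^{1-2\delta}\asymp N_j^{\gamma_1}$ to $U$. Hence $U_n\ge cn^{\gamma_1}$ for $T_j\le n\le2N_j$, with a constant $c>0$. For $2N_j<n\le T_{j+1}$, the current first phase gives $U_n\ge cn^{1-2\delta}\ge cn^{\gamma_1}$. So the design is in $\mathcal D_\gamma$, whatever the responses.

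Let $F$ be the set of real numbers that lie within $K_j^{-k/s}$ of $K_j^{-1}\mathbb Z$ for all large $j$, and let $B=F^k$. The set $F$ is invariant under integer translations, and it contains $\mathbb Q$ because the $K_j$ are factorials. For sufficiently rapid growth of $K_j$, it has Hausdorff dimension $s/k$ (Falconer, 2003, Example 4.7). The dimension of a product of Borel sets is at least the sum of their dimensions (Falconer, 2003, Product formula 7.2). So $\dim B\ge s$.

Fix $\beta\in B$. We have $\rho_{T_j'}=o(1/K_j)$ and $K_j^{-k/s}=o(1/K_j)$. So a.s., for large $j$, $b_j$ is the lattice point nearest to $\beta$, and $\|b_j-\beta\|=O(N_j^{-1/2})$. In the last two phases the untruncated input is $O(N_j^{\gamma_1/2}\rho_t)=O\{t^{-\delta}(\log t)^{3/4}\}$, so the truncation is eventually inactive.

At time $T_j$ we have $U_{T_j}=O(N_j^{\gamma_1})$, because $U_{N_{j-1}}\le N_{j-1}$. By (S9), $S_{T_j}=O\{N_j^{\gamma_1/2}(\log N_j)^{1/2}\}$. The contribution of the second phase is given by (S7).

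In the third phase, $N_j^{-\gamma_1/2}u_t=-\xi_t+v_t'(b_j-\beta)$. The squares of the last term sum to $O(1)$ over the phase. By the Lemma, its weighted inner product with $w_t$ is $O(N_j^{1/2}\rho_{N_j})=o(\log N_j)$. So the contribution of this phase is given by (S8). Altogether,
$$U_{N_j}\sim\alpha\sigma^2N_j^{\gamma_1}\log N_j,\qquad S_{N_j}\sim\alpha\sigma^2N_j^{\gamma_1/2}\log N_j,$$
and (S9) gives the claim.

If $s=k$, take $N_j=K_j$ and $\gamma_3=1$, and choose $\eta$ and $\gamma<\gamma_1<\gamma_2<1$ so that $\alpha>a$. The third phase is then empty, and the same argument applies to every $\beta$. ∎

### S3 Proofs of the propositions

**Equation (2).** Put $\Sigma=I+(X_i'X_i)^{1/2}W(X_i'X_i)^{1/2}$, so that the restriction reads $\Sigma\succeq(1+g)I$. Let $b=(X_i'X_i)^{-1/2}X_i'Y$, for which $\|b\|^2=\mathsf{SSE}_0-\mathsf{SSE}_i$. For fixed $W$, the Bayes factor is
$$|\Sigma|^{-1/2}\{(\mathsf{SSE}_i+b'\Sigma^{-1}b)/\mathsf{SSE}_0\}^{-(n-p_0)/2}.$$
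If $u$ is the largest eigenvalue of $\Sigma$, then $|\Sigma|\ge u(1+g)^{p_i-1}$ and $b'\Sigma^{-1}b\ge\|b\|^2/u$. Both are equalities when $\Sigma$ exceeds $(1+g)I$ only in the direction of $b$. This gives (2). For the null model, (2) correctly equals 1.

**Proposition 1.** By Section S1, the residual sum of squares of the full model is asymptotic to $n\sigma^2$. Also $\mathsf{SSE}_0=O(n)$. So a.s. all the $R_i^2$ eventually lie in an interval $[0,1-c]$ with $c>0$. On that interval, uniformly in $u\ge1+g$,
$$\frac{d}{d\rho}\{-\log(1-\rho+\rho/u)\}=\frac{1+O(1/g)}{1-\rho}.$$
Hence the increment of $-\log u-(n-p_0)\log(1-\rho+\rho/u)$ from $\rho=R_i^2$ to $\rho=R_j^2$ is $\{1+o(1)\}\Lambda_{ji}$, uniformly in $u$. The same is then true of its maximum over $u$. This proves (3) for the type II ML prior and the $g$-prior. For BIC, (3) is immediate.

For any $g\ge n$, the factor $[1+R_i^2/\{(1-R_i^2)u\}]^{-(n-p_0)/2}$ lies between a positive constant and 1 for all $u\ge1+g$. Both priors therefore satisfy
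$$2\log\mathsf{BF}_{i0}=-n\log(1-R_i^2)-p_i\log g+O(1).\tag{S10}$$
The Zellner–Siow Bayes factor averages that of the $g$-prior over $g=n/\chi_1^2$. It is at most $(1-R_i^2)^{-(n-p_0)/2}\,\mathbb Eg^{-p_i/2}$, and restricting the average to $n\le g\le2n$ gives a lower bound of the same order. So it satisfies (S10) with $g=n$. ∎

**Proposition 2.** First suppose that $\mathcal M_j$ omits an active predictor. The least squares estimate in the full model $\mathcal M_f$ converges to the truth, because $Q_n=O(\log n)=o\{\lambda_{\min}(V_n)\}$. Hence eventually $\mathsf{SSE}_j-\mathsf{SSE}_f\ge c\lambda_{\min}(V_n)$ for some $c>0$. On the other hand, $\mathsf{SSE}_*-\mathsf{SSE}_f=O(\log n)$ and $\mathsf{SSE}_j=O(n)$. It follows that
$$\Lambda_{j*}/\log n\to-\infty,\tag{S11}$$
so $\mathsf{BF}_{j*}\to0$. Parts (a) and (b) now follow from (3) and Theorem 1, applied to the finitely many models that strictly contain $\mathcal M_*$.

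For (c) and (d), choose $q\le r$ and $a$ with $\kappa q<a<A_q(s)$, taking $s=k$ in (d). Use Theorem 2 for the $k$ true predictors and $q$ of the inactive ones. Fill the remaining $r-q$ columns with independent random signs.

Conditionally on the other columns, Hoeffding's inequality and the Borel–Cantelli lemma show that each sign column has a projection of squared length $O(\log n)$ on their span. The Gram matrix of the sign columns, divided by $n$, tends to the identity. So the full Gram matrix is eventually at least half of its block diagonal part, and the design is in $\mathcal D_\gamma$.

By (3), the Bayes factor of the larger model against $\mathcal M_*$ tends to infinity along the relevant sequence. Since $B$ is invariant under integer translations, requiring nonzero coordinates does not lower its dimension. ∎

**Propositions 3 and 4.** For $e=1$ and $\gamma=0$, we have $\Delta(k)=\max_{q\le r}\{(1-\kappa)q-1\}$. If also $\kappa=1$, then $\Delta(s)=k-1-s$. For general $e$ and $\gamma$, and $\kappa\ge1$, the maximum defining $\Delta$ is attained at $q=1$, so $\Delta(k)=(1-\gamma)k(1-e)-\kappa$. All the statements follow from Proposition 2. ∎

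**Proposition 5.** By (S10),
$$2\log\mathsf{BF}_{j*}=\Lambda_{j*}-\{c(p_j)-c(p_*)\}\log n+O(1).$$
Models that omit an active predictor are eliminated by (S11). Under the hypothesis of (a), all increments of $c$ are positive, so
$$c(p_*+q)-c(p_*)\ge c(p_*+q)-c(p_*+q-1)>k+q-1.$$
Theorem 1(a) then eliminates the larger models.

In (b), $k=p_0+d\ge1$ because $c(1)\ge1$. Apply Theorem 2(b) with $\gamma=s=0$, $q=1$, and $\max\{0,c(d+1)-c(d)\}<a<k$. Complete the design with random signs as above. ∎
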